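# A faster fptas for the 0–1 multi-objective knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to compute a (1+ε)-approximation of the efficient set of the 0–1 knapsack problem with n items and a fixed number p ≥ 2 of objectives. The best previous bound that we know of is $O(n^{p+1}\varepsilon^{-p}\log^pU)$, where U bounds the criterion values. We give a deterministic fptas running in time $\tilde O((n+\varepsilon^{-2p})\log^pU)$. If (min,+)-convolution can be computed with exponent ρ ∈ [5/3, 2], the exponent 2p becomes pρ. Current convolution algorithms thus give 1.834p, up to a factor polylogarithmic in the capacity W.

The scheme serves all capacities up to W at once. For this task, we show that an exponent below pρ, with an additive near-linear dependence on n, would give a convolution exponent below ρ. For instances with few items, we also give a randomized scheme running in time $\tilde O(n^{1+p/2}\varepsilon^{-p}\log^pU\log^{p+1}(2W))$. Neither scheme exceeds the capacity.

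**Keywords:** multi-objective knapsack problem, approximation, dynamic programming, dominance relations, (min,+)-convolution.

## 1 Introduction

A multi-objective combinatorial problem may have exponentially many non-dominated criterion vectors. One therefore often settles for a (1+ε)-approximation, in which every feasible solution is represented up to a factor 1+ε on each criterion. Under mild assumptions such sets exist with polynomial size (Papadimitriou and Yannakakis, 2000). A fully polynomial time approximation scheme (fptas) finds one in time polynomial in the input size and in 1/ε.

For the 0–1 knapsack problem with p objectives, Erlebach et al. (2002) gave an fptas with running time $O(n(n\log U/\varepsilon)^p)$. Bazgan et al. (2009) designed a scheme, based on several dominance relations, that is far faster in experiments. The proof of their Theorem 2 bounds its running time by $n^{O(p)}(\log U/\varepsilon)^{2p}$. We know of no worst-case bound for this problem that improves on that of Erlebach et al.

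The single-objective case is better understood. Chen et al. (2024) and Mao (2024) reached time $\tilde O(n+\varepsilon^{-2})$. Alman and Vassilevska Williams (2026) then showed that (min,+)-convolution is truly subquadratic, and Chen et al. (2026) proved that any convolution exponent ρ yields time $\tilde O(n+\varepsilon^{-\rho})$.

Two recent results in several dimensions are close to our subject. Bringmann et al. (2026) adapt the divide-and-conquer method of Chan (2018) to d-constraint knapsack problems with slack δ, in time $n(\log n/\delta)^{O(d)}$. A near-linear dependence on n is therefore within reach of known methods, and the real question is the exponent of 1/ε. Zhou (2026), and the work of Chen, Mao and Zhang described there, transfer convolution exponents to exact integer programs with small coefficients and one given right-hand side.

We give two new schemes for every fixed p ≥ 2. Table 1 compares them with the earlier ones.

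**Table 1: Running times, up to powers of log(2n/ε)**

| Scheme | Running time | Type |
|---|---|---|
| Erlebach et al. (2002) | $n^{p+1}\varepsilon^{-p}\log^pU$ | deterministic |
| Bazgan et al. (2009) | $n^{O(p)}\varepsilon^{-2p}\log^{2p}U$ | deterministic |
| Corollary 1(a) | $(n+\varepsilon^{-2p})\log^pU$ | deterministic |
| Corollary 1(b) | $(n+\varepsilon^{-1.834p})\log^pU\,\log^{O(1)}(2W)$ | deterministic |
| Theorem 2 | $n^{1+p/2}\varepsilon^{-p}\log^pU\,\log^{p+1}(2W)$ | randomized |

The first scheme is our main result. For $\rho\ge(2p+1)/(2p-1)$, it extends the bound of Chen et al. (2026) to p objectives, with exponent pρ. It groups the items by the direction of their profit vectors. The solutions formed within a group lie in a thin cone, so all the tables of one level of the recursion together are about as large as the final table. Grouping numbers in order to confine their sums is an idea that Koiliaris and Xu (2019) used for subset sum.

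The second scheme is meant for n small compared with 1/ε. When W is polynomially bounded in n, it saves a factor $n^{p/2}$ over Erlebach et al. (2002), up to logarithmic factors. Dyer (2003) used randomized rounding to save a factor $\sqrt n$ in counting knapsack solutions. In optimization there is an additional obstacle, because a dynamic program prefers the solutions that rounding happens to favor. We overcome it with a quadratic penalty on the rounding error.

Section 2 gives the definitions and a reduction to additive error. The deterministic scheme is developed in Section 3 and the randomized one in Section 4. Section 5 contains the converse reductions from convolution, and Section 6 concludes.

## 2 Preliminaries

### 2.1 The problem and its approximation versions

An instance consists of an integer capacity W and n items. Item k has an integer weight $1\le w^k\le W$ and non-negative integer profits $v^k_1,\dots,v^k_p$. A *solution* is any set x of items. It has weight $w(x)=\sum_{k\in x}w^k$ and criterion vector $f(x)=\sum_{k\in x}v^k$, and it is *feasible* if $w(x)\le W$. We put $U=\max\{2,\max_i\sum_kv_i^k\}$. Without loss of generality, 1/ε is a positive integer.

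**Definition 1 (Approximations)** A set C of feasible solutions is a *(1+ε)-approximation* if, for every feasible x, some $y\in C$ satisfies $(1+\varepsilon)f_i(y)\ge f_i(x)$ for all i. It is *reduced* if no two distinct members y, y′ satisfy $f(y)\ge f(y')$. It is *one-exact* if y can always be chosen so that also $w(y)\le w(x)$.

The last term is taken from Herzel et al. (2021). For every $W'\le W$, the members of weight at most W′ of a one-exact approximation form a (1+ε)-approximation for capacity W′.

We count comparisons and arithmetic operations, including integer division and integer binary logarithm, on numbers of $O(\log(nUW/\varepsilon))$ bits. In Section 4, drawing a uniform integer from a given range is also one operation. Constants may depend on p, and $\tilde O$ hides powers of $\log(2n/\varepsilon)$. A solution is stored as its exact criterion vector and weight, with pointers to the parts from which it was formed. Its items can be listed by following these pointers.

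### 2.2 (min,+)-convolution

The (min,+)-convolution of integer sequences $a_0,\dots,a_{m-1}$ and $b_0,\dots,b_{m-1}$ consists of the values $\min_{i+j=t}(a_i+b_j)$ for $t=0,\dots,2m-2$.

**Definition 2 (Convolution exponent)** A number ρ ∈ [1,2] is a *convolution exponent* if this convolution can be computed deterministically with $m^\rho\log^{O(1)}m$ operations.

We may allow infinite entries, by replacing them with a large integer. We may also ask for a minimizing pair for each t, by replacing $a_i$ with $ma_i+i$ and $b_j$ with $mb_j$.

Clearly 2 is a convolution exponent. Zhou (2026, Lemma 3.9), using an algorithm of Liu, gives the deterministic exponent 1.834, up to a factor polynomial in the bit length of the entries. Our entries will have $O(\log(2nW/\varepsilon))$ bits, so such a factor multiplies our bounds by $\log^{O(1)}(2W)$.

### 2.3 Reduction to additive error

We write $\|\cdot\|$ for the $\ell_1$ norm. A *normalized instance* has weights and a capacity as above, and rational profit vectors $u^k\ge0$ with $\|u^k\|\le1$. We put $u(x)=\sum_{k\in x}u^k$ and call $\|u(x)\|$ the *mass* of x. Mass is additive over disjoint sets. Throughout, $\zeta=\varepsilon/(8p)$.

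**Definition 3 (Net)** A *net* of a normalized instance is a set C of feasible solutions with the following property: for every feasible x of mass at most 1, some $y\in C$ satisfies $w(y)\le w(x)$ and $|u_i(y)-u_i(x)|\le\zeta$ for all i.

**Proposition 1** *One can construct $B=O(\min\{\log U,\,n\log 2n\}^p)$ normalized instances, each with at most n items, such that nets of these instances yield*

*(a) a one-exact (1+ε)-approximation of size $O(B\varepsilon^{-p})$, and*

*(b) a reduced (1+ε)-approximation of size $O(B\varepsilon^{1-p})$.*

*Apart from computing the nets, this takes time $\tilde O(Bn+S)$, where S is their total size.*

**Proof:** Let $\mathcal T_i$ consist of 1 and of the powers of two $T\le U$ such that $v_i^k/2<T\le nv_i^k$ for some k. For each $(T_1,\dots,T_p)\in\prod_i\mathcal T_i$, put $u_i^k=v_i^k/(2pT_i)$ and keep the items of mass at most 1. This gives the stated number of instances, and $\log B=O(\log 2n)$.

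From each net, remove the members with $u(y)\notin[0,2]^p$. Then keep only one lightest member in each half-open cell of the grid of side ζ. Let C be the union of the resulting sets. Its size is $O(B\varepsilon^{-p})$.

(a) Let x be feasible. If $f_i(x)>0$, let $T_i$ be the largest power of two not exceeding $f_i(x)$. It belongs to $\mathcal T_i$, because $f_i(x)$ lies between the largest ith profit in x and n times that profit. If $f_i(x)=0$, let $T_i=1$.

In the corresponding instance x has mass at most 1, so all its items are present. Hence some $y\in C$ has $w(y)\le w(x)$ and $u_i(y)\ge u_i(x)-2\zeta$ for all i. Whenever $f_i(x)>0$,
$$f_i(y)\ge f_i(x)-\varepsilon T_i/2\ge(1-\varepsilon/2)f_i(x)\ge f_i(x)/(1+\varepsilon).$$

(b) Remove duplicate and dominated criterion vectors from C. The maximal elements of N vectors in fixed dimension can be found in time $N\log^{O(1)}N$ (Kung et al., 1975). Within one grid, two cells whose indices differ by a positive multiple of $(1,\dots,1)$ cannot both retain their member. Thus each grid contributes $O(\zeta^{1-p})$ solutions. □

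From now on, our task is to compute a net of one normalized instance.

## 3 Dynamic programming over cones

We introduce a family of dominance relations (Section 3.1) and show how to merge lists of solutions inside a cone (Section 3.2). We then treat the thinnest cones (Section 3.3) and assemble the scheme (Section 3.4).

In this section the capacity is ignored until the last step. We first delete the items of mass less than $\zeta/(2n)$. This changes any vector u(x) by at most ζ/2 in norm, and it does not increase any weight.

Let Θ be the set of powers of two in $[\zeta/(2n),2n]$, so that $|\Theta|=\tilde O(1)$. Every non-empty solution x has a *scale* θ ∈ Θ, defined by $\theta/2<\|u(x)\|\le\theta$. The precision η is a power of 1/2 with $1/\eta=\tilde O(1/\varepsilon)$, to be fixed in Section 3.4.

### 3.1 Dominance relations

**Definition 4 (Relations $D_\alpha$ and covers)** For α ≥ 0, we write $y\,D_\alpha\,x$ if
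$$w(y)\le w(x)\quad\text{and}\quad\|u(y)-u(x)\|\le(\exp(\alpha)-1)\,\|u(x)\|.$$
An *α-cover* of a family X of solutions is a subfamily C such that every $x\in X$ has some $y\in C$ with $y\,D_\alpha\,x$.

For families A and A′ on disjoint sets of items, let $A\oplus A'=\{x\cup x':x\in A,\ x'\in A'\}$.

**Proposition 2**

*(a) A β-cover of an α-cover of X is an (α+β)-cover of X.*

*(b) If I and I′ are disjoint, and A and A′ are α-covers of $2^I$ and $2^{I'}$, then $A\oplus A'$ is an α-cover of $2^{I\cup I'}$.*

**Proof:** (a) If $y\,D_\alpha\,x$, then $\|u(y)\|\le\exp(\alpha)\|u(x)\|$. The claim follows from the triangle inequality, since
$$(\exp(\beta)-1)\exp(\alpha)+\exp(\alpha)-1=\exp(\alpha+\beta)-1.$$
(b) Add the inequalities for the two parts of a solution, and use the additivity of mass. □

### 3.2 Merging inside a cone

The *direction* of item k is $(u_1^k,\dots,u^k_{p-1})/\|u^k\|\in[0,1]^{p-1}$. Consider items whose directions lie in a cube $Q=q+[0,\ell]^{p-1}\subseteq[0,1]^{p-1}$. For a set x of such items, define
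$$z_0(x)=\|u(x)\|,\qquad z_i(x)=u_i(x)-q_i\|u(x)\|\quad(i=1,\dots,p-1).$$
These coordinates are additive. Summing over the items of x gives
$$0\le z_i(x)\le\ell\,z_0(x)\qquad(i=1,\dots,p-1).\tag{1}$$
Conversely, $u_i=z_i+q_iz_0$ for $i<p$, and $u_p=z_0-\sum_{i<p}u_i$. Since $0\le q_i\le1$, we obtain
$$\|u(y)-u(x)\|\le4p\max_{0\le i<p}|z_i(y)-z_i(x)|.\tag{2}$$

Let $N(\ell)=\ell^{p-1}\eta^{-p}$, and let ρ be a convolution exponent.

**Proposition 3** *Let ℓ ∈ [η,1] be a power of 1/2. Let A and A′ be families containing ∅, on disjoint sets of items whose directions all lie in one cube Q of side ℓ. A 16pη-cover of $A\oplus A'$ of size $\tilde O(N(\ell))$ can be computed in time $\tilde O(|A|+|A'|+N(\ell)^\rho)$.*

**Proof:** We do the following for each θ ∈ Θ. Give each member x of A or A′ of mass at most θ the label $\lfloor z(x)/(\eta\theta)\rfloor$, rounded coordinatewise. By (1), labels lie in
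$$\{0,\dots,1/\eta\}\times\{0,\dots,\ell/\eta\}^{p-1}.$$
In each family, keep one lightest member per label.

Encode labels as integers in the mixed radix $(2/\eta+1,\,2\ell/\eta+1,\dots,2\ell/\eta+1)$. This is the usual flattening of a multi-dimensional convolution (see Grage et al., 2024). Adding two labels causes no carry, and all codes are less than $3^pN(\ell)$. One convolution of the two weight arrays therefore gives a lightest pair for every attainable sum of labels. We output the unions of these pairs, over all θ, together with ∅. The size and time bounds follow.

Let $x\in A\oplus A'$ be non-empty, with scale θ. Both parts of x have mass at most θ. Let y be the output for the sum of their labels. Then $w(y)\le w(x)$, and
$$|z_i(y)-z_i(x)|\le2\eta\theta\le4\eta\|u(x)\|\quad\text{for all }i.$$
By (2), $y\,D_{16p\eta}\,x$. □

### 3.3 The thinnest cones

When ℓ = η, only the mass of a solution matters. Indeed, suppose that $|z_0(y)-z_0(x)|\le c\eta z_0(x)$ for a constant c. By (1), every other coordinate differs by at most $\eta\max\{z_0(x),z_0(y)\}$. Then (2) gives
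$$\|u(y)-u(x)\|\le4p(1+c)\eta\,\|u(x)\|.\tag{3}$$

We can therefore use single-objective techniques. The next proof adapts those of Kellerer and Pferschy (2004) and Chan (2018). We give it in full because we need a two-sided error bound and a stored solution for every entry.

**Proposition 4** *Let I be a set of items whose directions lie in a cube of side η. An $O(\eta\log 2n)$-cover of $2^I$ of size $\tilde O(1/\eta)$ can be computed in time $\tilde O(|I|+\eta^{-(3+\rho)/2})$.*

**Proof:** Round the mass of each item down to $1+\log_2(1/\eta)$ significant binary digits. The result $\mu^k$ satisfies $\mu^k\le\|u^k\|\le(1+\eta)\mu^k$. Put $\mu(x)=\sum_{k\in x}\mu^k$.

Items with equal $\mu^k$ form a *class*, and there are $\tilde O(1/\eta)$ classes. Sort each class by weight and compute prefix sums of weights and profits. Divide the classes into $\tilde O(1/(b\eta))$ non-empty *blocks* of at most $b=\lceil\eta^{-(\rho-1)/2}\rceil$ classes.

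*One block at one scale.* Fix a block and θ ∈ Θ, and let $\gamma=\eta\theta/b$. Ignore classes of value greater than θ. Starting from $C_0=\{\emptyset\}$, we build lists $C_j$ of subsets of the first j classes with the following invariant:

> For every subset x of the first j classes with $\mu(x)\le\theta$, some $y\in C_j$ has $w(y)\le w(x)$ and $|\mu(y)-\mu(x)|\le2j\gamma$.

The invariant never needs a member with $\mu(y)>3\theta$, so we discard such members.

Let c be the value of class j. If $c\ge\gamma$, put $t=1$ and $g=\lceil c/\gamma\rceil$. Otherwise put $t=\lfloor\gamma/c\rfloor$ and $g=1$. In both cases $h=tc/g$ lies in $[\gamma/2,\gamma]$, and $(t-1)c\le\gamma$.

Let $P_s$ consist of the st lightest items of the class, for all $s\ge0$ such that these items exist and $stc\le\theta$. Then $\mu(P_s)=sgh$. Let $a_i$ be the least weight of a member y of $C_{j-1}$ with $\lfloor\mu(y)/h\rfloor=i$, or +∞ if there is none. For each integer $0\le i\le4\theta/h$, compute
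$$\min_s\,\{a_{i-sg}+w(P_s)\}.\tag{4}$$
If this value is finite, put the corresponding union into $C_j$.

To check the invariant, write $x=x'\cup x''$, where x″ is the part in class j. Let $s=\lfloor|x''|/t\rfloor$. Then $w(P_s)\le w(x'')$ and $0\le\mu(x'')-\mu(P_s)\le\gamma$. Let $y'\in C_{j-1}$ represent x′, and let y be the union chosen for $i=\lfloor\mu(y')/h\rfloor+sg$. We have $w(y)\le w(y'\cup P_s)\le w(x)$. Moreover, $\mu(y)$ and $\mu(y'\cup P_s)$ both lie in $[ih,(i+1)h)$. The error thus grows by at most 2γ.

To evaluate (4), observe that $s\mapsto w(P_s)$ is convex. Extend it to all integers with slope $-(nW+1)$ on the left and $nW+1$ on the right, and reject values greater than nW. For each residue of i modulo g, the values (4) are then the row minima of a Monge matrix whose columns correspond to the finite entries of a. They can be found in time linear in the number of rows and columns (Aggarwal et al., 1987). A class therefore costs $O(\theta/h)=O(b/\eta)$ operations.

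*One block at all scales.* Take the union of the final lists over θ ∈ Θ, together with ∅. It has size $\tilde O(b/\eta)$ and is computed in time $\tilde O(b^2/\eta)$. A non-empty subset x of the block, with scale θ, has a representative y with
$$|\mu(y)-\mu(x)|\le2\eta\theta\le4\eta\|u(x)\|.$$
The true masses differ by at most a further $\eta\max\{\mu(x),\mu(y)\}\le5\eta\|u(x)\|$. By (3), the list is an O(η)-cover of the subsets of the block.

*All blocks.* Merge the lists along a balanced binary tree, using Proposition 3 with $N(\eta)=1/\eta$. A single block is merged with {∅}. There are at most n blocks, so Proposition 2 gives an $O(\eta\log2n)$-cover. The total time is
$$\tilde O\Big(|I|+\frac1{b\eta}\Big(\frac{b^2}\eta+\eta^{-\rho}\Big)\Big)=\tilde O\big(|I|+\eta^{-(3+\rho)/2}\big).\qquad□$$

### 3.4 The scheme and its complexity

**Algorithm 1: Cover(Q, I), for items I with directions in the cube Q**

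1. If Q has side η, return the list given by Proposition 4.
2. Split Q into $2^{p-1}$ cubes $Q_j$ of half its side.
3. Partition I into sets $I_j$, assigning each item to one cube $Q_j$ that contains its direction.
4. Set $C\leftarrow\{\emptyset\}$.
5. For each j, replace C with the cover of $C\oplus\mathrm{Cover}(Q_j,I_j)$ given by Proposition 3 for the cube Q.
6. Return C.

**Theorem 1** *Let p ≥ 2 be fixed and let ρ be a convolution exponent. A one-exact (1+ε)-approximation and a reduced (1+ε)-approximation can be computed deterministically in time*
$$\tilde O\Big(B\big(n+\varepsilon^{-p\rho}+\varepsilon^{-p-(1+\rho)/2}\big)\Big),\qquad B=O\big(\min\{\log U,\,n\log2n\}^p\big).$$
*If $\rho\ge(2p+1)/(2p-1)$, and in particular if ρ ≥ 5/3, this is $\tilde O(B(n+\varepsilon^{-p\rho}))$.*

**Proof:** For each normalized instance of Proposition 1, delete the items of mass less than ζ/(2n) and run Algorithm 1 on $[0,1]^{p-1}$.

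The recursion has depth $\log_2(1/\eta)$, and each internal call performs a constant number of merges. By Propositions 2, 3 and 4, the result is an α-cover of all subsets of the remaining items, where
$$\alpha= c_p\,\eta\log(2n/\eta)$$
for a constant $c_p$. Let η be the largest power of 1/2 for which α ≤ ζ/4. Then $1/\eta=O(\zeta^{-1}\log(2n/\zeta))$ and $\exp(\alpha)-1\le\zeta/2$.

Including the deleted items, every x of mass at most 1 has a representative y with $w(y)\le w(x)$ and $\|u(y)-u(x)\|\le\zeta$. If x is feasible, so is y. The feasible members of the cover therefore form a net.

There are $\ell^{-(p-1)}$ cubes of side ℓ. For ℓ > η, their merges cost in total
$$\tilde O\big(\ell^{-(p-1)}N(\ell)^\rho\big)=\tilde O\big(\ell^{(p-1)(\rho-1)}\eta^{-p\rho}\big)=\tilde O(\eta^{-p\rho}).$$
Distributing the items costs O(n) per level. The cubes of side η cost in total
$$\tilde O\big(n+\eta^{-(p-1)}\eta^{-(3+\rho)/2}\big)=\tilde O\big(n+\eta^{-p-(1+\rho)/2}\big).$$
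Summing over the levels and applying Proposition 1 gives the first bound. Finally, $p+(1+\rho)/2\le p\rho$ is equivalent to $\rho\ge(2p+1)/(2p-1)$. □

The two exponents recalled in Section 2.2 give the following bounds.

**Corollary 1** *For fixed p ≥ 2, both approximations can be computed deterministically*

*(a) in time $\tilde O((n+\varepsilon^{-2p})\log^pU)$, and*

*(b) in time $\tilde O((n+\varepsilon^{-1.834p})\log^pU)\cdot\log^{O(1)}(2W)$.*

## 4 Randomized dynamic programming for few items

We now use a sequential process with one phase per item. Section 4.1 describes it and Section 4.2 analyzes it. We work with a normalized instance from which no item has been deleted, and $|\cdot|$ denotes the Euclidean norm.

### 4.1 Sequential process

Put
$$L=\lceil\log_2(W+1)\rceil,\qquad r=\frac{\zeta}{2(L+1)},\qquad\delta=\frac r{8\lceil\sqrt{pn}\,\rceil}.$$
The *labels* are the points of $\delta\mathbb Z^p\cap[0,2]^p$. At phase k, the table $C^k$ holds at most one subset of $\{1,\dots,k\}$ for each label. Labels move by randomly rounded profits, while solutions keep their true profits. A parameter Λ > 0 prices the distance between the two.

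**Algorithm 2: One run with penalty Λ**

1. Set $C^0[0]\leftarrow\emptyset$, and leave all other entries undefined.
2. For $k=1,\dots,n$:
   - (i) Obtain $\tilde u^k$ by rounding each coordinate of $u^k$ at random to an adjacent multiple of δ, so that $\mathbb E\,\tilde u^k=u^k$. Use fresh randomness in each phase.
   - (ii) For each label t, the candidates are $C^{k-1}[t]$ and $C^{k-1}[t-\tilde u^k]\cup\{k\}$, when defined. Reject a candidate y if $|t-u(y)|>r/2$.
   - (iii) If a candidate remains, let $C^k[t]$ be one that minimizes $w(y)+\Lambda|t-u(y)|^2$.
3. Return the feasible solutions in $C^n$.

One run takes time $O(n\delta^{-p})=O(n^{1+p/2}(L/\varepsilon)^p)$.

### 4.2 Validity and complexity

The penalty can fail if a small change of profit buys a very large saving in weight. We first show that every feasible solution is close to one around which this cannot happen. The argument follows the proof idea of Ekeland's variational principle (Ekeland, 1974).

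**Proposition 5** *For every feasible x, there are a solution $x^*$ and an integer $1\le\sigma\le W+1$ such that*

*(a) $w(x^*)+\sigma=w(x)+1$ and $|u(x^*)-u(x)|\le rL$, and*

*(b) every solution y with $|u(y)-u(x^*)|\le r$ has $w(y)\ge w(x^*)-\sigma$.*

**Proof:** Let $\sigma(y)=w(x)+1-w(y)$. Choose $x^*$ to maximize
$$\sigma(y)\,2^{-|u(y)-u(x)|/r}$$
over all solutions y, and put $\sigma=\sigma(x^*)$. The value at y = x is 1. Hence $2^{|u(x^*)-u(x)|/r}\le\sigma\le W+1$, which gives (a).

If $|u(y)-u(x^*)|\le r$, maximality and the triangle inequality give $\sigma(y)\le2\sigma$. This is (b). □

**Proposition 6** *Let x be feasible, with mass at most 1. There is $j\in\{0,\dots,L\}$ such that Algorithm 2 with $\Lambda=32\cdot2^j/r^2$ returns, with probability at least 1/4, a solution y with $w(y)\le w(x)$ and $|u(y)-u(x)|\le\zeta/2$.*

**Proof:** Take $x^*$ and σ from Proposition 5, and choose j with $\sigma\le2^j<2\sigma$. Then
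$$32\sigma/r^2\le\Lambda\le64\sigma/r^2.\tag{5}$$

We follow the labels visited by $x^*$. Let $x_k^*=x^*\cap\{1,\dots,k\}$, $t_k=\sum_{i\in x^*_k}\tilde u^i$ and $y_k=C^k[t_k]$. Whenever $y_k$ is defined, put
$$e_k=t_k-u(y_k),\qquad e_k^*=t_k-u(x_k^*),$$
$$H_k=w(y_k)-w(x_k^*)+\sigma,\qquad Z_k=H_k+\Lambda\big(|e_k|^2+|e_k^*|^2\big).$$
Initially $H_0=Z_0=\sigma$.

Let $\xi_k=\tilde u^k-u^k$ if $k\in x^*$, and $\xi_k=0$ otherwise. This vector is independent of the earlier phases and satisfies
$$\mathbb E\,\xi_k=0,\qquad\mathbb E|\xi_k|^2\le p\delta^2/4,\qquad|\xi_k|\le\delta\sqrt p\le r/4.$$

*One phase.* Suppose that $y_{k-1}$ is defined, $H_{k-1}\ge0$ and $Z_{k-1}<2\sigma$. By (5), $|e_{k-1}|$ and $|e^*_{k-1}|$ are less than r/4. Hence $e_k^*=e^*_{k-1}+\xi_k$ has norm at most r/2. The coordinates of $t_k$ are thus between 0 and $1+rL+r/2\le2$, so $t_k$ is a label.

The set $y_{k-1}\cup(x^*\cap\{k\})$ is a candidate for $t_k$. Its distance from the label is $|e_{k-1}+\xi_k|\le r/2$, so it is not rejected. Therefore $y_k$ is defined and $|e_k|\le r/2$. Comparing $y_k$ with this candidate gives
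$$Z_k\le Z_{k-1}+2\Lambda\langle e_{k-1}+e^*_{k-1},\xi_k\rangle+2\Lambda|\xi_k|^2.\tag{6}$$
Furthermore, the profit vector of $y_k\cup(x^*\setminus x_k^*)$ is at distance $|e_k^*-e_k|\le r$ from $u(x^*)$. Proposition 5(b), applied to this solution, gives $H_k\ge0$.

*All phases.* Let τ be the first k with $Z_k\ge2\sigma$, or n if there is none. By induction, $y_k$ is defined, $H_k\ge0$ and (6) holds for all $1\le k\le\tau$. In particular $Z_\tau\ge0$.

The event $k\le\tau$ and the vectors $e_{k-1},e^*_{k-1}$ are determined before phase k. When (6) is summed up to τ, the inner products therefore contribute zero in expectation. Using (5) and the value of δ,
$$\mathbb E\,Z_\tau\le\sigma+n\Lambda p\delta^2/2\le3\sigma/2.$$
By Markov's inequality, $Z_\tau<2\sigma$ with probability at least 1/4.

In that case τ = n and $H_n<2\sigma$. Thus $w(y_n)<w(x^*)+\sigma=w(x)+1$, and integrality gives $w(y_n)\le w(x)$. So $y_n$ is feasible and is returned. Finally, $|u(y_n)-u(x)|\le r+rL=\zeta/2$. □

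**Theorem 2** *For fixed p ≥ 2, there is a randomized algorithm with running time*
$$\tilde O\big(B\,n^{1+p/2}\varepsilon^{-p}\log^{p+1}(2W)\big),$$
*where $B=O(\log^pU)$ is as in Theorem 1. It returns only feasible solutions. With probability at least $1-1/(3n)$, it produces a one-exact (1+ε)-approximation and a reduced (1+ε)-approximation.*

**Proof:** For each normalized instance and each $j\in\{0,\dots,L\}$, run Algorithm 2 independently R times with $\Lambda=32\cdot2^j/r^2$. Pool the outputs of each instance.

For the analysis, partition $[0,1]^p$ into $O(\zeta^{-p})$ cells of side ζ/2. In each cell, fix a lightest feasible solution of mass at most 1 whose profit vector lies in the cell, if there is one. If each fixed solution obtains a representative as in Proposition 6, the pooled output is a net.

The probability that this fails in some instance is $O(B\zeta^{-p}(3/4)^R)$. This is at most 1/(3n) for a suitable $R=O(\log(2n/\varepsilon))$. Multiplying the cost of one run by $B(L+1)R$ and applying Proposition 1 completes the proof. □

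## 5 Converse reductions

We now show that the exponent in Theorem 1 is tied to that of convolution. Reductions from convolution to the single-objective problem are due to Cygan et al. (2019) and Künnemann et al. (2017). We spread the digits of an index over the p criteria, as Jansen and Rohwedder (2023) do over the rows of an integer program.

The *decision version* of convolution is given a, b and a third sequence $c_0,\dots,c_{2m-2}$. It asks whether $a_i+b_j<c_{i+j}$ for some i and j.

**Theorem 3** *Fix p ≥ 2 and κ > 0. Consider an algorithm for the p-objective knapsack problem with running time $(n+\varepsilon^{-\kappa})\log^{O(1)}(nUW/\varepsilon)$. For sequences with entries in $\{0,\dots,R\}$, put $T=(m+m^{\kappa/p})\log^{O(1)}(mR)$.*

*(a) If the algorithm computes a one-exact (1+ε)-approximation, then (min,+)-convolution can be computed in time T.*

*(b) If it computes a (1+ε)-approximation, then the decision version can be solved in time T.*

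**Proof:** Let $q=\lceil m^{1/p}\rceil$, $D=8q$, $K=3R+1$ and $\varepsilon=1/(35D)$. Let $d(i)\in\{0,\dots,q-1\}^p$ be the vector of base-q digits of i. Put $\mathrm{val}(t)=\sum_ht_hq^{h-1}$, so that $\mathrm{val}(d(i)+d(j))=i+j$. Let $\mathbf e=(1,0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$.

Each item will have a profit vector v and a *cost* in $\{0,\dots,R\}$. Its weight is $K\|v\|$ plus its cost. We create:

- for each i, an item with profit $d(i)+10D\mathbf e$ and cost $a_i$;
- for each j, an item with profit $d(j)+11D\mathbf e$ and cost $b_j$.

Let F be a non-negative integer vector with coordinates less than 35D. Then
$$(1+\varepsilon)f(y)\ge F\ \text{ and }\ w(y)\le K\|F\|+3R\quad\Longrightarrow\quad f(y)=F.\tag{7}$$
Indeed, the first condition gives $f(y)\ge F$ by integrality. Any strict inequality would then give $w(y)\ge K\|F\|+K$.

(a) Let W be the total weight. A solution has $f_1\in[21D,22D)$ exactly when it consists of one item of each kind. For such a pair (i,j), the criterion vector and the weight determine i+j and $a_i+b_j$.

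By (7), a one-exact approximation contains, for every pair, a pair with the same criterion vector and no greater cost. One pass through it therefore gives the convolution.

(b) Add items of a third kind. For each $t\in\{0,\dots,2q-2\}^p$ with $\mathrm{val}(t)\le2m-2$, create an item with profit $2q\mathbf 1-t+13D\mathbf e$ and cost $R-c_{\mathrm{val}(t)}$. Put
$$F=2q\mathbf 1+34D\mathbf e,\qquad W=K\|F\|+R-1.$$

A solution with criterion vector F has at most three items. Their digit parts contribute at most $6q<D$ to the first criterion, so their multiples of D must add up to 34D. This forces one item of each kind. Hence the solutions with criterion vector F are exactly the triples (i,j,t) with $t=d(i)+d(j)$. Such a triple is feasible exactly when $a_i+b_j<c_{i+j}$.

By (7), the answer is yes if and only if the approximation contains a solution with criterion vector F.

In both constructions $n=O(m)$ and $1/\varepsilon=O(m^{1/p})$, while U and W are polynomial in m and R. This gives the time bound. □

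Let $\rho^*$ be the infimum of the convolution exponents, allowing factors polynomial in the bit length of the entries. Let $\kappa_p$ be the infimum of the κ for which a deterministic algorithm as in Theorem 3(a) exists. Theorems 1 and 3 give
$$\kappa_p\le\max\{p\rho^*,\ p+(1+\rho^*)/2\}\qquad\text{and}\qquad\rho^*\le\max\{1,\ \kappa_p/p\}.$$

**Corollary 2** *If $\rho^*\ge(2p+1)/(2p-1)$, then $\kappa_p=p\rho^*$. In particular, if $\rho^*>1$, this equality holds for all sufficiently large p.*

## 6 Conclusions

Grouping items by the direction of their profits gives a deterministic fptas with running time $\tilde O((n+\varepsilon^{-2p})\log^pU)$. Faster convolution lowers the exponent to pρ for every $\rho\ge(2p+1)/(2p-1)$. In that range, the one-exact problem and convolution determine each other's exponent. For a single capacity, our converse reaches only the decision version of convolution.

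The restriction on ρ comes from Proposition 4 alone. A bound of $\tilde O(|I|+\eta^{-\rho})$ there would remove it. The lists of Chen et al. (2026) may provide such a bound, but we have not proved this. It also remains open whether the factor $n^{1+p/2}$ in Theorem 2 can be lowered to n.

All our results are worst-case bounds, and we have not implemented the schemes. Algorithm 2 is simple, and it would be natural to test it alongside the dominance relations of Bazgan et al. (2009).

## References

Aggarwal, A., Klawe, M., Moran, S., Shor, P., and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2.

Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Bazgan, C., Hugot, H., and Vanderpooten, D. (2009). Implementing an efficient fptas for the 0–1 multi-objective knapsack problem. *European Journal of Operational Research*, 198.

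Bringmann, K., Kulik, A., and Węgrzycki, K. (2026). Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with k-SUM in 2D. arXiv:2608.27600.

Chan, T. M. (2018). Approximation schemes for 0-1 knapsack. *Proceedings of SOSA*.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2024). A nearly quadratic-time FPTAS for knapsack. *Proceedings of STOC*.

Chen, L., Lian, J., Mao, Y., and Zhang, G. (2026). From convolution to knapsack approximation. arXiv:2611.22809.

Cygan, M., Mucha, M., Węgrzycki, K., and Włodarczyk, M. (2019). On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms*, 15.

Dyer, M. (2003). Approximate counting by dynamic programming. *Proceedings of STOC*.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, 47.

Erlebach, T., Kellerer, H., and Pferschy, U. (2002). Approximating multiobjective knapsack problems. *Management Science*, 48.

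Grage, K., Jansen, K., and Schumacher, B. (2024). Convolution and knapsack in higher dimensions. arXiv:2403.16117.

Herzel, A., Bazgan, C., Ruzika, S., Thielen, C., and Vanderpooten, D. (2021). One-exact approximate Pareto sets. *Journal of Global Optimization*, 80.

Jansen, K. and Rohwedder, L. (2023). On integer programming, discrepancy, and convolution. *Mathematics of Operations Research*, 48.

Kellerer, H. and Pferschy, U. (2004). Improved dynamic programming in connection with an FPTAS for the knapsack problem. *Journal of Combinatorial Optimization*, 8.

Koiliaris, K. and Xu, C. (2019). Faster pseudopolynomial time algorithms for subset sum. *ACM Transactions on Algorithms*, 15.

Kung, H. T., Luccio, F., and Preparata, F. P. (1975). On finding the maxima of a set of vectors. *Journal of the ACM*, 22.

Künnemann, M., Paturi, R., and Schneider, S. (2017). On the fine-grained complexity of one-dimensional dynamic programming. *Proceedings of ICALP*.

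Mao, X. (2024). (1−ε)-approximation of knapsack in nearly quadratic time. *Proceedings of STOC*.

Papadimitriou, C. H. and Yannakakis, M. (2000). On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS*.

Zhou, H. (2026). Bounded knapsack in truly subquadratic time. arXiv:2611.15792, version of December 25, 2026.
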